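# Reusable Access Control Encryption: Minimal Assumptions and a Black-Box Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In access control encryption (ACE), a sanitizer blocks forbidden communication without learning which communication is forbidden. Li and Chow showed that one message can be handled without computational assumptions, whereas known reusable schemes rely on structured public-key assumptions or obfuscation. We determine what reuse requires, for stateless schemes and explicitly listed policies.

Against leakers that do not hold both ends of a permitted pair, reusable ACE with secret keys exists if and only if one-way functions exist. ACE as originally defined by Damgård, Haagh, and Orlandi exists, even with a public sanitizer key, if and only if public-key encryption exists. Both constructions use the code of the underlying primitive, and this cannot be avoided. Once the sanitizer must withstand two malicious ciphertexts, reusable ACE has no fully black-box construction even from trapdoor permutations, collision-resistant hashing, and attribute-based encryption together. Finally, for one sender-receiver pair, removing the restriction on the leaker is equivalent to encryption secure for messages that depend on the decryption key.

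## I. Introduction

An information-flow policy limits both what a user may learn and whom that user may tell. The second limit is the harder one to enforce, since a malicious sender (the *leaker*) and a malicious receiver (the *listener*) can use any visible feature of a ciphertext as a signal. Access control encryption [1] routes all traffic through a *sanitizer*, which transforms each ciphertext and broadcasts the result. Permitted messages survive and forbidden ones are erased, yet the sanitizer cannot tell which has happened.

The first construction [1] obtains this behavior from homomorphic public-key encryption. Li and Chow [2] asked whether public-key techniques can be avoided, and gave an unconditionally secure scheme for a single transmission. For ordinary encryption and authentication, a pseudorandom function turns a one-time scheme into a reusable one. We ask whether symmetric cryptography can do the same for ACE. We show that it can, but only if the sanitizer is given the *code* of the symmetric primitive.

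*Challenges.* Reuse opens a channel that one-time security does not see: the leaker can choose whether to repeat a ciphertext. Two sanitizations of the same illegitimate ciphertext must therefore look unrelated, even to a listener with the decryption key. In particular, the sanitizer cannot simply forward a nonce chosen by the sender. On the other hand, legitimate ciphertexts must keep looking fresh to the sanitizer, and the usual way to arrange this is a nonce that reaches the receiver.

*Technical Overview.* Our sender encrypts a password together with the message. The sanitizer garbles a circuit that decrypts this ciphertext, checks the password, and outputs either the message or fresh noise. The receiver can evaluate the garbled circuit on its own key only. The nonce is thus used in decryption, but the receiver never sees it.

For the impossibility result, suppose that a scheme makes only oracle calls to its primitive. If decryption repeats a fresh oracle query of the sender, then that query links two sanitizations of one ciphertext. Such links cannot occur for illegitimate ciphertexts. If decryption repeats no such query, then the message can be recovered from what the sanitizer sees and a fixed amount of advice. In either case, a test with a short description and no oracle access separates legitimate traffic from illegitimate traffic. After sufficiently many messages, a computationally unbounded sanitizer finds that test by exhaustive search.

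*Summary of Contribution.* All schemes below are stateless, and policies have polynomial size.

- One-way functions are necessary and sufficient for reusable ACE against leakers that do not hold both ends of a permitted pair (Theorem 1). An $L$-bit message needs an $(L+2\lambda)$-bit ciphertext for every policy, where $\lambda$ is the security parameter. The sanitized ciphertext grows linearly with the policy.
- Public-key encryption (PKE) is necessary and sufficient for ACE in the sense of [1], even with a public sanitizer key (Corollary 1).
- Li and Chow allow the leaker to hold both ends of a permitted pair. For one pair, the reusable form of their rule is equivalent to key-dependent message (KDM) security, with a separate and possibly secret encryption key. If the leaker's circuit size per ciphertext is bounded in advance, the rule is achievable for every policy under the DDH or LWE assumption (Theorem 2).
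- Reusable ACE is impossible against query-bounded attackers relative to a class of oracles that includes the random oracle (Theorem 3). Hence it has no fully black-box construction from trapdoor permutations, hashing, and attribute-based encryption (Corollary 2).

*Related Works.* The earlier computational schemes known to us use number-theoretic, pairing, or lattice assumptions, or obfuscation [1], [3]–[6]. Keyless sanitization appears in [5], [6]. Several of these schemes are far more efficient than ours; our improvement concerns the assumptions.

The password test follows the idea of [1]. Garbled circuits [7], [8] with encrypted input labels form the single-key functional encryption of Sahai and Seyalioglu [9]. Kim and Wu [3] also use functional encryption, with the sanitizer as the decryptor. Here the sanitizer is the encryptor. KDM security was formalized in [10].

Our impossibility proof combines the learning of likely oracle queries [11], [12] with the counting argument behind Occam's razor [13]. Fischlin [14] separated statistically rerandomizable encryption from trapdoor functions, whereas our requirements are only computational. Gaps between black-box and non-black-box uses of one-way functions are known for noninteractive commitments [15] and round-preserving extension of oblivious transfer [16]. Broad black-box barriers are known for doubly efficient private information retrieval [17] and pseudorandom codes [18]. Those barriers also cover generic groups. Ours cannot, because such groups do yield ACE [1].

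*Notations.* We write $[n]=\{1,\ldots,n\}$ and $K_A=(K_a)_{a\in A}$. Efficient attackers are circuit families of size polynomial in $\lambda$. The letter $F$ denotes a pseudorandom function with a $\lambda$-bit key and the output length required by the context. The letter $G$ denotes a one-way function on $\{0,1\}^\lambda$. Both exist if one-way functions do [19], [20].

## II. Problem Setting

A policy is a nonempty directed graph $E$ on $[n]$ without loops. Both $n$ and the message length $L\ge1$ are polynomially bounded. A *reusable ACE scheme* consists of the following stateless probabilistic polynomial-time algorithms.

- **Key generation:** $(pp,K_0,K_1,\ldots,K_n)\leftarrow\mathsf{KeyGen}(1^\lambda,E)$. The sanitizer holds $K_0$ and party $i$ holds $K_i$. Every algorithm and attacker receives $pp$.
- **Encryption:** $C\leftarrow\mathsf{Enc}(a,b,K_a,M)$, for $(a,b)\in E$.
- **Dummy generation:** $C\leftarrow\mathsf{Dum}()$, which uses no secret key.
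- **Sanitization:** $C'\leftarrow\mathsf{San}(K_0,C)$.
- **Decryption:** $\hat M\leftarrow\mathsf{Dec}(a,b,K_b,C')$.

The dummy is a uniform ciphertext in [2], and an encryption under the identity with no rights in [1].

**Definition 1 (Correctness).** Except with negligible probability over the keys, $\hat M=M$ holds for all edges, messages, and coins.

**Definition 2 (No-read rule).** Fix $(a,b)\in E$. The attacker receives every key other than $K_a$ and $K_b$, including $K_0$, and encryption oracles for all other edges. No efficient such attacker can distinguish the oracle $\mathsf{Enc}(a,b,K_a,\cdot)$ from an oracle returning independent dummies.

**Definition 3 (No-write rules).** Fix $A,B\subseteq[n]$ with no edge from $A$ to $B$. In the first phase, the attacker receives $K_{A\cap B}$ and adaptively makes two kinds of queries.

- $\mathsf{Leak}(f)$, where $f$ is a circuit. The answer is $\mathsf{San}(K_0,f(K_A))$ in the real world and $\mathsf{San}(K_0,\mathsf{Dum}())$ in the ideal world.
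- $\mathsf{Traffic}(a,b,M)$, where $(a,b)\in E$. The answer is $\mathsf{San}(K_0,\mathsf{Enc}(a,b,K_a,M))$ in both worlds.

In the second phase, it receives $K_B$ and guesses the world. The *no-write rule* requires every efficient attacker to have negligible advantage whenever $A\subseteq B$. The *two-attacker no-write rule* requires this for all $A,B$ as above. Its *$s$-bounded* version allows only circuits $f$ of size at most $s$.

The circuits represent the leaker, and the second phase represents the listener. No bound on the number of queries is known at key generation.

*Comparisons.* The two-attacker rule is the reusable counterpart of the rule in [2]. If $A$ contains no edge, we can enlarge $B$ to $A\cup B$. The basic rule therefore covers every leaker that does not hold both ends of an edge, even when the listener has more keys than the leaker.

The no-write game of [1] has a single challenge, while ours has arbitrarily many. As in [1], [2], the leaker does not see the unsanitized ciphertexts of other parties. A model in which it does is studied in [21].

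*Encryption schemes.* An encryption scheme $(\mathsf E,\mathsf D)$ has key pairs $(ek,dk)$, where $ek$ may be secret and may differ from $dk$. We require correctness as in Definition 1, which loses no generality for PKE [22], and we ignore the exceptional keys.

Consider $r$ independent key pairs and an oracle that answers $(i,g)$ with $\mathsf E(ek_i,g(dk_1,\ldots,dk_r))$. The scheme is *$r$-key KDM-secure* if efficient attackers cannot distinguish this oracle from one that encrypts uniform strings of the same lengths. Here $g$ is an arbitrary circuit unless a size bound is stated. Restricting to constant $g$ gives chosen-plaintext (CPA) security. For PKE, the attacker also receives the encryption keys.

## III. A Garbled Sanitizer for a User Pair

Let $E=\{(1,2)\}$. As a first attempt, let the two parties share a key $k$, and let party 1 share a uniform pad $z$ with the sanitizer. Party 1 sends $(r,F_k(r)\oplus M)\oplus z$ for a random $r$, and the sanitizer removes $z$. This satisfies the no-read rule. Moreover, a single ciphertext sent by party 2 becomes uniform after sanitization. With two ciphertexts, however, party 2 controls the XOR of the outputs. A further layer of encryption does not help, because the listener may hold the key that removes it.

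The receiver must therefore obtain the result of decryption without seeing the ciphertext.

*Garbling.* We use the point-and-permute form of garbling [7], [8]. Let $U$ be a circuit with binary gates. Each wire $w$ has uniform keys $k_w^0,k_w^1$ and a uniform mask bit $p_w$. Its label for the value $v$ is
$$\ell_w(v)=(k_w^{v\oplus p_w},\,v\oplus p_w),$$
whose last bit is called its *color*. A gate $g$ with inputs $i,j$ and output $w$ has four rows,
$$\mathcal T_g[\alpha,\beta]=F_{k_i^\alpha}(g,\alpha,\beta,0)\oplus F_{k_j^\beta}(g,\alpha,\beta,1)\oplus\ell_w\big(g(\alpha\oplus p_i,\beta\oplus p_j)\big).$$

Given the table $\mathcal T$ and one label per input wire, $\mathsf{Eval}$ opens the row selected by the colors at each gate and returns the colors of the output wires. This procedure is defined on arbitrary strings of the right lengths. If $\delta$ lists the masks of the output wires and $\ell(x)$ lists the labels for an input $x$, then $\mathsf{Eval}(\mathcal T,\ell(x))\oplus\delta=U(x)$.

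We need the following form of the standard security statement.

**Lemma 1.** *For every $x$, the triple $(\mathcal T,\ell(x),\delta)$ is computationally indistinguishable from $(\mathcal T^*,\ell^*,\mathsf{Eval}(\mathcal T^*,\ell^*)\oplus U(x))$, where $\mathcal T^*$ and $\ell^*$ are uniform.*

*Proof.* Call the keys, labels, and rows used in evaluation on $x$ active. In topological order, replace $F$ under the inactive key of each wire by a random function. This is valid because that key occurs as a plaintext only in inactive rows of the gate producing the wire. Each such row is already masked by a random-function value that is used nowhere else.

Afterwards all inactive rows are independent and uniform. The active labels are also independent and uniform. Given the earlier active labels, each active row is a bijective function of the active label of its output wire. Thus $(\mathcal T,\ell(x))$ is uniform, and correctness of evaluation determines $\delta$. ∎

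*Garbled Sanitizer Scheme.* We use encryption in three roles, called inner, label, and outer. Define a circuit $U(\Delta,c,u)$, where $\Delta=(dk,t)$ and $u\in\{0,1\}^L$, as follows. It decrypts the inner ciphertext $c$ under $dk$. If the result is a pair $(s',M)$ with $G(s')=t$, it *accepts* and outputs $M$. Otherwise it outputs $u$.

- **Key generation:** Sample a password $s\in\{0,1\}^\lambda$ and an inner key pair $(ek,dk)$. Put $\Delta=(dk,G(s))$, a string of some fixed length $d$. Sample label key pairs $(ek_{i,v},dk_{i,v})$ for $i\in[d]$, $v\in\{0,1\}$, and an outer key pair $(ek^*,dk^*)$. Set
$$K_0=\big((ek_{i,v})_{i,v},ek^*\big),\qquad K_1=(s,ek),\qquad K_2=\big(\Delta,(dk_{i,\Delta_i})_i,dk^*\big).$$
- **Encryption:** Send $c\leftarrow\mathsf E(ek,(s,M))$.
- **Sanitization:** Sample $u$ uniformly and garble $U$ afresh. Form the *package* $\mathsf{Pack}(c,u)$ from $\mathcal T$, $\delta$, the labels for $(c,u)$, and the $2d$ ciphertexts $\mathsf E(ek_{i,v},\ell_i(v))$ for the input wires of $\Delta$. Output $\mathsf E(ek^*,\mathsf{Pack}(c,u))$.
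- **Decryption:** Remove the outer encryption, recover the labels for $\Delta$, and evaluate.

Correctness is immediate. In the *secret-key version*, all three roles use $\mathsf E(k,x)=(r,F_k(r)\oplus x)$, with $r$ uniform in $\{0,1\}^\lambda$. In the *public-key version*, they use any CPA-secure PKE.

*Security.* Define a simulated package $\mathsf{Sim}(y)$ as follows. Sample a uniform table and one uniform label for each input wire, and choose $\delta$ so that evaluation gives $y$. For each wire $i$ of $\Delta$, encrypt its label under $ek_{i,\Delta_i}$ and a fresh uniform string under $ek_{i,1-\Delta_i}$.

**Lemma 2.** *The oracles $(c,u)\mapsto\mathsf{Pack}(c,u)$ and $(c,u)\mapsto\mathsf{Sim}(U(\Delta,c,u))$ are computationally indistinguishable given $K_1,K_2,ek^*$. In the public-key version, $K_0$ may be given as well. In the secret-key version, $\mathsf{Sim}(y)$ is uniform for uniform $y$ and any fixed keys.*

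*Proof.* The attacker receives none of the keys $dk_{i,1-\Delta_i}$. By CPA security, the labels encrypted under the corresponding encryption keys can be replaced by uniform strings. Each package now depends on the garbling only through $(\mathcal T,\ell(\Delta,c,u),\delta)$. Apply Lemma 1 to one query at a time.

For the last claim, a uniform $y$ makes $\delta$ uniform and independent of the table and labels. Also, $(r,F_k(r)\oplus x)$ is uniform for uniform $x$ and any fixed $k$. ∎

## IV. The Scheme for General Access Policies

Generate an independent copy of the keys for each edge $e=(a,b)$, and mark them with the subscript $e$. Give the sender key to $a$, the receiver key to $b$, and the remaining key to the sanitizer. A ciphertext $C$ supplies an input $c_e$ to every copy. The sanitizer processes all copies independently and broadcasts the results.

In the secret-key version, $C$ is just the sender's inner ciphertext, and $c_e=C$ for every $e$. A dummy is a uniform string.

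In the public-key version, $pp$ contains the inner encryption keys and $C=(c_e)_{e\in E}$. The sender uses its password and message in the intended component, and encrypts $0^{\lambda+L}$ in all others. A dummy encrypts $0^{\lambda+L}$ in every component.

*Efficiency.* In the secret-key version, ciphertexts have $L+2\lambda$ bits and keys have $\mathrm{poly}(\lambda)$ bits per edge. In both versions, sanitized ciphertexts have $|E|\cdot\mathrm{poly}(\lambda,L)$ bits.

**Theorem 1.** *For every policy, the following hold.*

1. *Reusable ACE satisfying correctness, the no-read rule, and the basic no-write rule exists if and only if one-way functions exist. In the secret-key version, the ideal answers to both encryption challenges and $\mathsf{Leak}$ queries can be taken to be uniform strings.*
2. *Such a scheme with $K_0$ public exists if and only if PKE exists. In the public-key version, the no-read rule holds even if the attacker also receives the sender's key.*

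*Proof.* Consider first the no-read rule for an edge $(a,b)$. In the secret-key version, its inner key occurs only in $K_a,K_b$, so its ciphertexts are pseudorandom. In the public-key version, only $K_b$ uses its inner decryption key, so CPA security applies.

For the no-write rule, call an edge $e=(a,b)$ *open* if $a\in A$, and *closed* otherwise. If $e$ is open, then $b\notin B$, so $dk_e^*$ is not part of $K_B$. If $e$ is closed, then $s_e$ is not part of $K_A$. We change both worlds in three steps. Only the last step uses $A\subseteq B$.

*Step 1: simulate the packages.* In every query and every copy $e$, replace the package by $\mathsf{Sim}_e(y_e)$, where $y_e=U(\Delta_e,c_e,u_e)$. Lemma 2, applied edge by edge, shows that this change is indistinguishable. The reduction knows all party keys, so it can evaluate the leaker's circuits.

*Step 2: remove the password tests.* Set $y_e=M$ in a $\mathsf{Traffic}$ query for the edge $e$ and message $M$. Leave $y_e$ unchanged in a real-world $\mathsf{Leak}$ query if $e$ is open. In every remaining case, set $y_e=u_e$.

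The new game agrees with the preceding one unless copy $e$ would have accepted in one of the remaining cases. It suffices to bound this event in the new game. There are two possibilities.

First, $c_e$ may come from a dummy or from an honest encryption for an edge $e'\ne e$. In the public-key version, the candidate password is $0^\lambda$. In the secret-key version, it is determined by the inner keys, the coins of that query, and possibly $s_{e'}$; it does not depend on the message. For each fixed query index and choice of $e,e'$, the candidate is therefore independent of $s_e$. It is accepted with negligible probability by one-wayness. A union bound covers all these choices.

Second, $c_e$ may come from $f(K_A)$ with $e$ closed. The first phase of the new game can be run from $G(s_e)$ without knowing $s_e$. Indeed, this suffices to form $K_A$, and the answers to $\mathsf{Traffic}$ queries no longer use passwords. Decrypting an accepted $c_e$ gives a preimage of $G(s_e)$. This case also has negligible probability.

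*Step 3: erase the open copies.* In all queries, replace the outer plaintext of each open edge by a uniform string. Since $A\subseteq B$, the outer decryption keys of these edges occur in neither $K_A$ nor $K_B$. CPA security applies.

The two worlds are now identical. In the secret-key version, Lemma 2 also shows that every $\mathsf{Leak}$ answer is now uniform. The experiment that answers $\mathsf{Leak}$ uniformly from the outset leads to this same final game, by applying the three steps to its $\mathsf{Traffic}$ queries. This proves the uniformity claim.

Conversely, fix an edge $(a,b)$ of any reusable ACE scheme, and consider the encryption algorithm
$$M\longmapsto\mathsf{San}\big(K_0,\mathsf{Enc}(a,b,K_a,M)\big),\tag{1}$$
with encryption key $(pp,K_0,K_a)$ and decryption key $(pp,K_b)$. By the no-read rule, it is a CPA-secure secret-key scheme, and so implies one-way functions [23]. If $K_0$ may be public, the no-write rule with $A=B=\{a\}$ shows that it remains secure when its encryption key is published. It is then a PKE scheme. ∎

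The original formulation [1] has separate sender and receiver identities and allows adaptive key requests. A ciphertext is addressed to all receivers permitted for its sender. Our construction also covers this formulation.

**Corollary 1.** *For nonempty policies on polynomially many identities, ACE satisfying Definitions 1–3 of [1] exists if and only if PKE exists. The sanitizer key can be made public.*

*Proof.* Use one copy of the public-key pair scheme for each receiver $j$. Give its password $s_j$ to all senders permitted to write to $j$. A sender encrypts $(s_j,M)$ in each component for which it has the password, and uses dummies elsewhere.

In the no-read game of [1], the two challenge ciphertexts have the same plaintext in component $j$ whenever receiver $j$ is corrupted. Change the components one at a time, using CPA security. The reduction for component $j$ outputs $0$ if that receiver's key is requested. Such executions contribute nothing to the difference between the adjacent hybrids.

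The no-write game compares the sanitization of the attacker's ciphertext with that of an honest encryption by a corrupted sender or by the identity with no rights. Again change one component $j$ at a time. The reduction guesses whether $s_j$ will be released before the challenge, and outputs $0$ if its guess is wrong.

If $s_j$ is released, receiver $j$ is never corrupted. Theorem 1 with $A=B=\{1\}$ makes both sanitized components indistinguishable from a sanitized dummy. If it is not released, the honest component is a dummy, and we use $A=\{2\}$, $B=\{1,2\}$. Before the challenge, the reduction answers encryption queries using $\mathsf{Traffic}$ and the public sanitizer key. After the challenge, it has all three keys.

For necessity, the no-read game of [1] allows both the sender key and the sanitizer key to be revealed. Thus (1) is a PKE scheme. ∎

We now remove the restriction on the leaker.

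**Theorem 2.**

1. *For $E=\{(1,2)\}$, reusable ACE satisfying correctness, the no-read rule, and the two-attacker no-write rule exists if and only if one-key KDM-secure encryption, as defined in Section II, exists.*
2. *For a general policy, $|E|$-key KDM-secure encryption suffices.*
3. *Under DDH or LWE, for every policy and every polynomial $s$ fixed in advance, such a scheme exists with the $s$-bounded two-attacker rule.*

*Proof.* KDM-secure encryption implies one-way functions. Take the secret-key version of our scheme, and use the KDM-secure scheme as the outer encryption. The no-read proof and Steps 1 and 2 are unchanged.

In Step 3, the outer decryption keys of open edges may now occur in $K_A$. They still do not occur in $K_B$. After Step 2, the circuit $f$ affects only the outer plaintexts of open edges. The reduction generates all other keys. It expresses each such plaintext as a circuit in the unknown outer decryption keys, by hardwiring the other keys and fresh coins into $f$, $U$, and $\mathsf{Sim}$. KDM security now justifies Step 3.

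These circuits have size at most $|f|+\mathrm{poly}(\lambda,L)$, where the polynomial does not depend on the outer scheme. Barak, Haitner, Hofheinz, and Ishai [24] prove that, under DDH or LWE, KDM-secure encryption exists for any polynomial bounds fixed in advance on the number of keys and the circuit size. This gives part 3.

For necessity, use (1) with $A=\{1,2\}$ and $B=\emptyset$. Answer a KDM query $g$ by submitting to $\mathsf{Leak}$ the circuit
$$f(K_1,K_2)=\mathsf{Enc}(1,2,K_1,g(pp,K_2);r),$$
with fresh coins $r$ hardwired. Longer messages are handled block by block. The answers are indistinguishable from sanitized dummies. The same holds for encryptions of uniform messages, which proves KDM security. ∎

## V. A Black-Box Barrier

Our sanitizer garbles a decryption algorithm and a one-way function. We now show that oracle access cannot replace their code. It suffices to treat $E=\{(1,2)\}$, since a scheme for any policy can be restricted to one edge.

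*Transparent Oracles.* Let $\Pi$ consist of a uniform function $R:\{0,1\}^*\to\{0,1\}$ and independent uniform permutations $\pi_k$ of $\{0,1\}^w$, one for each width $w\ge1$ and each string $k$ with $|k|\le2w$.

A *point* is an input to $R$, or a forward or inverse query to one of the permutations. Querying a point *reveals* it. A permutation query also reveals its mirror point: the equation $\pi_k(x)=y$ answers both the forward query $x$ and the inverse query $y$. A *record* is a revealed point together with its value.

A *transparent oracle* $O$ runs a fixed deterministic polynomial-time procedure with access to $\Pi$. It returns the output together with all records revealed during that call. Algorithms and attackers have access to $O$ only, so the procedure may withhold operations such as inversion. Random oracles and ideal ciphers with these key lengths are transparent. Further examples appear in Corollary 2.

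Consider an ACE scheme with access to $O$. Let $Q=Q(\lambda)\ge\lambda$ be a polynomially bounded power of two. We choose it to bound the key lengths, the record lengths, and the number of points revealed by one execution of any algorithm of the scheme. By clocking the algorithms, we may assume that these bounds hold for arbitrary oracle answers. Fix two messages and call them $0$ and $1$.

**Theorem 3.** *Suppose that the decryption error on a uniform bit is at most $1/100$ for all large $\lambda$, averaged over $\Pi$ and all coins. There are two uniform attackers, each making polynomially many queries, with the following property. For all large $\lambda$, with probability at least $1/2$ over $\Pi$, at least one of the following holds:*

1. *the first breaks the no-write rule with advantage at least $2^{-41}Q^{-6}$, using $A=B=\{2\}$, two $\mathsf{Leak}$ queries, and no $\mathsf{Traffic}$ queries;*
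2. *the second, which is computationally unbounded, breaks the no-read rule with advantage at least $1/5$.*

*Proof.* Let $\omega$ consist of $\Pi$ and the coins of key generation. Set
$$\gamma=\frac1{256Q^2},\qquad N'=2^{13}Q^2,\qquad \nu=\frac1{2^{13}Q(N')^2},\qquad N=\frac Q\nu.$$

*Step 1: the no-write attacker.* For a ciphertext $c$, let $D$ be the set of points revealed by $\mathsf{Dec}$ when it processes a fresh sanitization of $c$. For fixed $\omega$, define
$$p_x(c)=\mathbb P(x\in D\mid\omega,c),\qquad p_x=\mathbb E_{c\leftarrow\mathsf{Dum}}\,p_x(c),\qquad V(\omega)=\sum_x\operatorname{Var}_{c\leftarrow\mathsf{Dum}}p_x(c).$$

The attacker generates one dummy and submits it twice. It decrypts both answers, obtaining sets $D_1,D_2$, and outputs $1$ with probability $|D_1\cap D_2|/Q$. Given $\omega$, it outputs $1$ with probability $Q^{-1}\sum_x\mathbb E_c[p_x(c)^2]$ in the real world and $Q^{-1}\sum_xp_x^2$ in the ideal world. Its advantage for a fixed $\Pi$ is therefore
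$$\mathbb E[V(\omega)\mid\Pi]/Q.\tag{2}$$
Note that $V(\omega)\ge0$ for every $\omega$.

*Step 2: tests that need no oracle.* A *trial* of type $\mathrm{enc}$ or $\mathrm{dum}$ proceeds as follows. Choose a uniform bit $m$. Generate $c$ as an encryption of $m$ or as a dummy, respectively, revealing a set of points $X$. Sanitize $c$ twice independently, obtaining $c'_1,c'_2$ and revealing $Y_1,Y_2$. Finally, decrypt both results, revealing $D_1,D_2$. The *view* $v$ consists of $m,c'_1,c'_2$ and the records of $Y_1,Y_2$.

A *hypothesis* $h=(K,\rho)$ consists of a candidate receiver key and a list of records. The $j$th *offline run* executes $\mathsf{Dec}$ with key $K$ on $c'_j$, carrying out the procedure of $O$ by itself. It answers a point from $\rho$ if possible, then from the records of $Y_j$, and then from its own earlier records. Otherwise it samples a uniform answer of the right length and records it, along with its mirror if that is unassigned. The two offline runs use independent coins. Let $\tilde D_1,\tilde D_2$ be their sets of revealed points, and put
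$$\tau_1(h,v)=\mathbb P(\text{offline run 1 outputs }m),\qquad \tau_2(h,v)=\mathbb P(\tilde D_1\cap\tilde D_2\not\subseteq\operatorname{dom}\rho).$$

Both quantities can be computed without oracle access. Let $\mu_i^{\mathrm{enc}}(h,\omega)$ and $\mu_i^{\mathrm{dum}}(h,\omega)$ be the expectations of $\tau_i(h,v)$ over a fresh trial of each type.

*Step 3: a short hypothesis.* This step is only part of the analysis; no attacker performs it. For a set of points $\Lambda$, call a trial *$\Lambda$-linked* if, for some $j\in\{1,2\}$,
$$(D_j\setminus\Lambda)\cap(X\cup Y_{3-j}\cup D_{3-j})\ne\emptyset.$$

Run key generation and $N$ dummy trials, and let $\Lambda_0$ be the set of points revealed. Run $N'$ further dummy trials. Let $\mathsf{Good}$ be the event that none of these is $\Lambda_0$-linked. Put
$$J=Q+5Q(N+N'+1),\qquad w_0=\lceil\log_2(2QJN')\rceil,$$
and reveal all permutation points of width at most $w_0$. There are at most $2^{3w_0+3}$ of them. Let $\Lambda$ be the set of all points revealed in this process, and define
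$$h^*=(K_2,\Pi|_\Lambda).$$

This hypothesis has a description of $S$ bits, for a fixed polynomially bounded $S$. Let $\mathcal H$ be the set of at most $2^S$ hypotheses with such descriptions. Write $\sigma$ for $\omega$ together with the coins of this process.

We need two estimates. Fix $\omega$ and consider a dummy trial independent of $\Lambda_0$. Given its ciphertext $c$, the set $D_1$ is independent of $W=X\cup Y_2\cup D_2$. Put
$$w_x(c)=\mathbb P(x\in W\mid\omega,c),\qquad l_x=\mathbb P(x\notin\Lambda_0\mid\omega)\le(1-p_x)^N.$$
We have $\sum_xw_x(c)\le3Q$, $\sum_xp_x\le Q$, and $p^2(1-p)^N\le p/N$. A union bound and Cauchy–Schwarz give
$$
\begin{aligned}
\mathbb P\big((D_1\setminus\Lambda_0)\cap W\ne\emptyset\mid\omega\big)
&\le\mathbb E_c\sum_xl_x\,p_x(c)\,w_x(c)\\
&\le\Big(3Q\sum_xl_x\,\mathbb E_c[p_x(c)^2]\Big)^{1/2}\\
&\le\big(3Q(Q/N+V(\omega))\big)^{1/2}.
\end{aligned}
$$
Summing over both values of $j$ and the $N'$ trials, we obtain
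$$\mathbb P\big(V(\omega)\le\nu\text{ and not }\mathsf{Good}\big)\le2N'\sqrt{6Q\nu}\le\frac1{16}.\tag{3}$$

For the second estimate, let $b$ be the probability that a fresh dummy trial is $\Lambda_0$-linked, given $\omega$ and $\Lambda_0$. Since $\Lambda\supseteq\Lambda_0$,
$$\mathbb P(\mathsf{Good}\text{ and a fresh dummy trial is }\Lambda\text{-linked})\le\mathbb E\big[(1-b)^{N'}b\big]\le\frac1{N'}.\tag{4}$$

*Step 4: comparing true and offline runs.* Sample $\Pi$ lazily during Step 3 and one further trial. Compare the true decryptions in that trial with the offline runs under $h^*$, doing run 1 before run 2. Stop when run $j$ asks for a point outside $\Lambda$ that belongs to $X\cup Y_{3-j}$ or, for $j=2$, to $D_1$.

Before stopping, each requested point is of one of two kinds. It may be in $\Lambda$, in $Y_j$, or among the run's own records; then the true and offline answers agree. Otherwise it has never been revealed. Its true answer is then a uniform bit, or is uniform among at least $2^w-J$ strings of some width $w>w_0$. The two answers can be coupled to agree except with probability $J2^{-w_0}$.

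Thus the true and offline runs agree up to and including the stopping request, except with probability
$$2QJ2^{-w_0}\le1/N'.$$

Apply this to a dummy trial, and suppose that the coupling succeeds. If it stops, the true trial is $\Lambda$-linked. If it does not stop, then $\tilde D_j=D_j$, and a common point outside $\Lambda$ again makes the trial linked. By (4),
$$\mathbb E\big[\mathbf 1_{\mathsf{Good}}\,\mu_2^{\mathrm{dum}}(h^*,\omega)\big]\le2/N'.$$
Markov's inequality gives
$$\mathbb P\big(\mathsf{Good}\text{ and }\mu_2^{\mathrm{dum}}(h^*,\omega)>2\gamma\big)\le\frac1{N'\gamma}=\frac1{32}.\tag{5}$$

Next apply the coupling to an encryption trial, omitting the second sanitization and decryption. It now stops only at a point of $X\setminus\Lambda$. Define
$$\varepsilon(\sigma)=\mathbb P\big(\text{offline run 1 does not output }m,\ \tilde D_1\cap X\subseteq\Lambda\ \big|\ \sigma\big).$$
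On the event in this definition, either the coupling fails or true decryption is wrong. Hence $\mathbb E\,\varepsilon(\sigma)\le1/100+1/N'$, and
$$\mathbb P(\varepsilon(\sigma)>1/8)\le1/8.\tag{6}$$

*Step 5: one of the tests detects encryption.* Call $\omega$ *separable* if some $h\in\mathcal H$ and $i\in\{1,2\}$ satisfy
$$\mu_i^{\mathrm{enc}}(h,\omega)-\mu_i^{\mathrm{dum}}(h,\omega)\ge2\gamma.$$
Fix $\sigma$ such that $V(\omega)\le\nu$ and none of the events in (3), (5), and (6) occurs. We claim that $\omega$ is separable. Let $\alpha$ be the probability that $\tilde D_1$ meets $X\setminus\Lambda$ in a fresh encryption trial under $h^*$.

If $\alpha\le1/8$, then $\mu_1^{\mathrm{enc}}(h^*,\omega)\ge1-\alpha-\varepsilon(\sigma)\ge3/4$. In a dummy trial, $m$ is independent of the offline run, so $\mu_1^{\mathrm{dum}}(h^*,\omega)\le1/2$. The first test has the required gap.

Suppose instead that $\alpha>1/8$. Given $(\sigma,m,c,X)$, the sets $\tilde D_1,\tilde D_2$ are independent and identically distributed. Let $a$ be the conditional probability that $\tilde D_1$ meets $X\setminus\Lambda$. If $a>0$, some point of $X\setminus\Lambda$ belongs to $\tilde D_1$ with probability at least $a/Q$. It belongs to both sets with probability at least $a^2/Q^2$. By Jensen's inequality,
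$$\mu_2^{\mathrm{enc}}(h^*,\omega)\ge\alpha^2/Q^2\ge4\gamma.$$
Since $\mu_2^{\mathrm{dum}}(h^*,\omega)\le2\gamma$, the second test has the required gap.

The three exceptional probabilities sum to less than $1/4$. Therefore
$$\mathbb P\big(V(\omega)>\nu\text{ or }\omega\text{ is separable}\big)\ge3/4.\tag{7}$$

*Step 6: the no-read attacker.* Put $T=\lceil2(S+\lambda+2)/\gamma^2\rceil$. The attacker submits $T$ uniform bits to its challenge oracle. Using $K_0$, it sanitizes each answer twice and forms views $v_1,\ldots,v_T$. Transparency supplies the required records. It also generates $T$ dummy views $v'_1,\ldots,v'_T$ of its own. It outputs $1$ if some $h\in\mathcal H$ and $i\in\{1,2\}$ satisfy
$$\frac1T\sum_{t=1}^T\big(\tau_i(h,v_t)-\tau_i(h,v'_t)\big)>\gamma.\tag{8}$$
The search over $\mathcal H$ makes no oracle calls.

For fixed $\omega,h,i$, the summands are independent and lie in $[-1,1]$. By Hoeffding's inequality and a union bound, all the averages in (8) are at distance less than $\gamma$ from their expectations, except with probability
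$$4\cdot2^Se^{-T\gamma^2/2}\le2^{-\lambda}.$$
If the challenges are dummies, every expectation is zero, so the attacker outputs $1$ with probability at most $2^{-\lambda}$. If they are encryptions and $\omega$ is separable, it outputs $1$ with probability at least $1-2^{-\lambda}$.

By (7), for a set of $\Pi$ of measure at least $1/2$, the event in (7) has conditional probability at least $1/2$. Fix such a $\Pi$. If $\mathbb P(V>\nu\mid\Pi)\ge1/4$, then (2) is at least $\nu/(4Q)=2^{-41}Q^{-6}$. Otherwise $\omega$ is separable with conditional probability at least $1/4$. The no-read advantage is then at least $(1-2^{-\lambda})/4-2^{-\lambda}\ge1/5$. ∎

The first attempt in Section III shows that two $\mathsf{Leak}$ queries cannot be replaced by one in this theorem.

A construction is *fully black-box* [25] if it is correct for every oracle implementation of its primitives, and a uniform polynomial-time oracle reduction turns every successful attacker, efficient or not, into an attacker on that implementation.

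**Corollary 2.** *There is no fully black-box construction of reusable ACE with the no-read and basic no-write rules from trapdoor permutations, collision-resistant hashing, and attribute-based encryption for circuits with public attributes, even in combination. The same holds for ACE in the sense of [1] with a public sanitizer key. In particular, there is none from one-way functions, PKE, or identity-based encryption.*

*Proof.* For each security parameter $\kappa$, obtain independent functions $R_1,\ldots,R_6$ with $\kappa$-bit outputs from disjoint parts of $R$. Let a transparent oracle offer the following operations, with permutations of width $\kappa$.

- **Trapdoor permutation.** The public key for $td\in\{0,1\}^\kappa$ is $pk=R_1(td)$. Evaluation returns $\pi_{0\|pk}(x)$. Inversion takes $(td,y)$ and returns $\pi^{-1}_{0\|R_1(td)}(y)$.
- **Attribute-based key encapsulation.** The public key for $msk\in\{0,1\}^\kappa$ is $mpk=R_2(msk)$. Key issuance takes $(msk,f)$ and returns $\pi_k^{-1}(0^\kappa)$, where $k=1\|R_3(mpk,f)$. Encapsulation for an attribute $z$, with coins $r\in\{0,1\}^\kappa$, returns the ciphertext $t=R_4(mpk,z,r)$ and the session key $R_5(mpk,z,t)$. Decapsulation takes $(mpk,f,sk,z,t)$ and checks that $f(z)=1$ and $\pi_k(sk)=0^\kappa$. Only if both checks pass does it evaluate and return $R_5(mpk,z,t)$.
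- **Hashing.** Return $R_6(x)$.

Consider a security experiment with $q$ calls in total, in which the attacker receives the records of its own calls. It finds a hash collision with probability $O(q^22^{-\kappa})$. Unless it finds a preimage of $pk$, it has only forward access to the challenge permutation. It therefore inverts with probability $O(q2^{-\kappa})$.

A challenge session key is revealed only by an encapsulation that reproduces $t$, or by a successful decapsulation. The former requires guessing $r$ or finding a collision in $R_4$. The latter requires a valid key for a circuit accepting the challenge attribute. Obtaining one requires a preimage of $mpk$, a collision in $R_3$, or a guess of $\pi_k^{-1}(0^\kappa)$ from forward queries. Including a direct guess, the attacker recovers the session key with probability $O(q^22^{-\kappa})$.

By Markov's inequality and the Borel–Cantelli lemma, for almost every $\Pi$, all of the countably many uniform machines with polynomial query bounds have negligible success in these experiments. The black-box Goldreich–Levin transformation [26] turns the one-way encapsulation into attribute-based encryption with the usual indistinguishability security.

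Suppose that a fully black-box ACE construction exists. Its error tends to zero for every $\Pi$, and hence on average by dominated convergence. Theorem 3 applies. By the reverse Fatou lemma, for a set of $\Pi$ of measure at least $1/2$, one of its attackers succeeds for infinitely many $\lambda$. Composing that attacker with the reduction gives a uniform machine that breaks one of the primitives with polynomially many queries. This contradicts the preceding paragraph.

For the formulation of [1], let $\mathsf{Dum}$ encrypt a random message under the identity with no rights. With a public sanitizer key, the first attacker can perform one sanitization itself, so it needs only one challenge. The second becomes a single-challenge attacker by a hybrid argument over its $T$ samples. The same contradiction follows. ∎

## VI. Concluding Remarks

For explicitly listed policies, reusable ACE needs no algebraic assumption under the basic no-write rule. Its secret-key form is equivalent to one-way functions, and its public-sanitizer form is equivalent to PKE. Neither can be obtained from these assumptions by a fully black-box construction. The additional leakers considered by Li and Chow correspond, for one pair, exactly to KDM security.

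Two limitations remain. Our sanitized ciphertexts grow with the policy, and we do not know whether one-way functions can make them short. The barrier also concerns stateless schemes. It does not address a sanitizer that remembers earlier traffic or shares a clock with the users.
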